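# Stable Dynamic Spike Super-resolution and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of moving point sources from low-frequency frames by total variation minimization in phase space. The known guarantees for this convex program require some frames to be recoverable on their own. We replace this requirement by a condition on the whole movie: the space-time tubes around the trajectories should be distinct and should not overlap too much. Up to polynomial changes of the constants, this condition is necessary and sufficient for stable recovery, in every dimension and for polynomial trajectories of any degree. For straight trajectories in the plane, we use the Wang–Zahl theorem to identify the resolution limit of each configuration, up to an arbitrarily small power, with an elementary quantity built from convex hulls. We then show that the following Doppler principle in $\mathbb R^d$ is equivalent to the Minkowski form of the Kakeya conjecture in $\mathbb R^{d+1}$: particles whose velocities differ by slightly more than the diffraction limit can be stably recovered, whatever their positions. In particular, the principle holds in two-dimensional imaging.

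## 1 Introduction

A wave imaging system records only the frequencies below a cutoff $f_c$, and so blurs all details smaller than $1/f_c$. When the medium consists of finitely many point sources, these details may be retrieved by seeking the measure of least total variation (TV) that explains the data. Candès and Fernandez-Granda [5, 6] proved that this procedure is exact and stable once the sources are $C/f_c$ apart. A separation of this order is also needed for stability, so the static problem is governed by a single geometric quantity.

In ultrafast ultrasound localization microscopy [10] the sources are micro-bubbles carried by the blood, and many frames are recorded. Alberti, Ammari, Romero and Wintz [1] proposed to minimize the total variation over measures on the space of positions and velocities, using all the frames at once. They proved exact recovery when three frames are statically recoverable and there are no ghost particles, namely fictitious trajectories that meet a true particle in each of these frames. Their simulations succeed well beyond these hypotheses. They asked for a theory that does not pass through the static problem, and for an extension to curved trajectories.

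Holler, Schlüter and Wirth [16] later obtained a dimension reduction and error estimates in the continuum, still assuming statically recoverable frames. The related analysis of radial Fourier sampling in [9] also treats the projections one at a time. Liu and Ammari [19] derived resolution limits for a cluster of moving particles. These concern the sparsest solution rather than the convex program, and their constants grow with the number of particles.

In this paper we determine which geometric quantity plays the role of the minimum separation when the sources move. We obtain three results.

1. **A characterization of stability** (Theorem 11). Thicken each trajectory to a space-time tube. If the tubes are distinct and every subfamily fills a fixed proportion of the sum of its volumes, then TV minimization is exact and stable. If this fails badly, no method is stable. It follows that TV minimization, with a bounded increase of the cutoff and of the frame rate, succeeds whenever an oracle knowing the trajectories can stably find the weights (Corollary 12).

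2. **The resolution limit in the plane** (Theorem 16). Let $\rho$ be the largest number such that every group of $n\ge2$ particles, in the first, middle or last frame, has diameter at least $n\rho$ or a convex hull of area at least $n\rho^2$. A cutoff and a number of frames of order $\rho^{-1-\varepsilon}$ give stability with an absolute constant. If $f_c\rho$ is small, every method is unstable. This holds for each individual configuration of straight trajectories.

3. **Equivalence with the Kakeya conjecture** (Theorem 18). Suppose only that the velocities are $\sigma$-separated. Stable recovery in $\mathbb R^d$ at resolution $\sigma^{-1-\varepsilon}$, for every $\varepsilon>0$, holds if and only if Kakeya sets in $\mathbb R^{d+1}$ have full lower Minkowski dimension.

Separating micro-bubbles by their velocities is used in practice to allow higher concentrations [17, 21]. The third result identifies the worst-case limit of this idea. In the plane it covers about $f_c^{2-\varepsilon}$ particles in arbitrary positions, even when every frame contains collisions and ghost particles are present.

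We prove no new Kakeya estimate, and the theorem of Wang and Zahl [22] is used as a black box. Our main tool is a construction that converts a volume bound for thick tubes into dual certificates supported near thin tubes.

Section 2 fixes the model and the notion of stability. Section 3 contains the certificates and the general characterization. Section 4 treats the plane, and Section 5 treats separated velocities and the sharpness of the hypotheses. Section 6 collects some final remarks.

## 2 Setting the scene

### 2.1 The phase-space model

Fix the dimension $d\ge1$ and the degree $p\ge1$. The letters $c,C$ denote positive constants depending only on $d$ and $p$; any further dependence is shown by a subscript. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\#$ for cardinality.

Time is normalized so that the frames are taken at $t_k=k/K$, $|k|\le K$. A *trajectory* is a polynomial $z:[-1,1]\to\mathbb R^d$ of degree at most $p$, with norm $\|z\|=\max_t|z(t)|$. Let $\Omega$ be the set of trajectories with values in $[0,1]^d$. For $p=1$ we have $z(t)=z(0)+tv$, and $\Omega$ is the phase space of [1].

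A *configuration* is a set $T=\{z_1,\dots,z_N\}$ of $N\ge2$ trajectories with values in $[\frac14,\frac34]^d$. The margin only serves to avoid the periodicity of the Fourier data. We call $T$ *$r$-separated* if $\|z_i-z_j\|\ge r$ for $i\ne j$. This allows the particles to collide.

The unknown is $\omega=\sum_iw_i\delta_{z_i}$, with $w\in\mathbb C^N$. The measurements of a complex measure $\nu$ on $\Omega$ are
$$(\mathcal G\nu)_{k,l}=\int_\Omega e^{-2\pi i\,l\cdot z(t_k)}\,d\nu(z),\qquad |k|\le K,\quad l\in\mathbb Z^d,\ |l|_\infty\le f_c .$$
We abbreviate
$$f=f_c,\qquad F=\min\{f_c,K\},\qquad x_0=(\tfrac12,\dots,\tfrac12).$$

### 2.2 Noise and stability

We measure an error $e=(e_{k,l})$ by the average mass of spurious sources needed to produce it:
$$\|e\|_*=\frac1{2K+1}\sum_k\inf\big\{\|\beta\|_{TV}:\ \hat\beta(l)=e_{k,l}\text{ for }|l|_\infty\le f\big\},$$
where $\beta$ ranges over measures on the torus $\mathbb R^d/\mathbb Z^d$. This is a frame-by-frame version of the $\ell^1$ noise models of [1, 5, 6]. It is at most the average $L^1$ norm of the low-pass error images, and the two norms differ by at most a factor $C\log^d(2+f)$.

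Given $y$ with $\|y-\mathcal G\omega\|_*\le\delta$, we solve
$$\min_\nu\|\nu\|_{TV}\quad\text{subject to }\ \|\mathcal G\nu-y\|_*\le\delta. \tag{1}$$
Minimizers exist by weak-* compactness. For $\delta=0$ and $p=1$ this is the program of [1].

Let $B_i=\{z\in\Omega:\|z-z_i\|<1/f\}$. In the spirit of [2, 5], we measure the size of a reconstruction error $h$ by $\mathcal E(h)=M_0+M_1+M_2$, where
$$M_0=\sum_i|h(B_i)|,\qquad M_1=\sum_i\|\zeta_i\|,\quad \zeta_i=f\int_{B_i}(z-z_i)\,dh(z),$$
$$M_2=\int_\Omega\min\{1,f^2\operatorname{dist}(z,T)^2\}\,d|h|(z).$$
The three terms control the weights, the trajectories and the spurious mass, respectively.

**Definition 1** (Stable configuration). $T$ is *$\Lambda$-stable* if the sets $B_i$ are pairwise disjoint and, for all $w$, $\delta\ge0$ and $y$ as above, every minimizer $\hat\omega$ of (1) satisfies $\mathcal E(\hat\omega-\omega)\le\Lambda\delta$.

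Stability includes exact recovery. Indeed, $M_2=0$ forces $h$ to be supported on $T$, and then $M_0=0$ forces $h=0$.

**Definition 2** (Condition number). We set
$$\kappa(T)=\sup_{w\ne0}\frac{\sum_i|w_i|}{\|\mathcal G\sum_iw_i\delta_{z_i}\|_*}\in[1,\infty].$$

The weights $w$ and $-w$ are both compatible with $y=0$ at the noise level $\delta=\|\mathcal G\omega\|_*$. Hence no method, even one that knows $T$, has a worst-case noise amplification smaller than $\kappa(T)$.

**Lemma 3.** *If $T$ is $\Lambda$-stable, then $\kappa(T)\le\Lambda$.*

*Proof.* For $y=0$ and $\delta=\|\mathcal G\omega\|_*$ the minimizer is $0$, and $\mathcal E(-\omega)=\sum_i|w_i|$. ∎

## 3 Exact and stable recovery from the overlap of tubes

### 3.1 Approximate dual certificates

The certificates of [1] observe all the particles in the same frames. We let each particle have its own observation times.

**Definition 4** (Visible configuration). Let $0<r\le1$ and $0<\lambda\le1\le m$. We call $T$ *$(r,\lambda,m)$-visible* if it is $r$-separated and there are measurable functions $a_i:[-1,1]\to[0,1]$ with $\int a_i\ge\lambda$ and
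$$\sum_ia_i(t)\,\mathbf 1_{\{|x-z_i(t)|\le r\}}\le m\qquad\text{for all }x\in\mathbb R^d,\ t\in[-1,1]. \tag{2}$$

We shall use the inequalities of Remez and Markov [3]. For a nonzero polynomial $u$ of degree at most $p$, an interval $I$ and $s>0$,
$$\big|\{t\in I:|u(t)|\le s\max_I|u|\}\big|\le4s^{1/p}|I|,\qquad \max_I|u'|\le\frac{2p^2}{|I|}\max_I|u|. \tag{3}$$
They extend to polynomials with values in $\mathbb C^d$ by taking a suitable real component.

The next lemma is the key step. It shows that no trajectory, whether true or ghost, can stay very close to the other particles during their observation times.

**Lemma 5.** *Let $T$ be $(r,\lambda,m)$-visible. There are measurable sets $G_i\subseteq[-1,1]$ with $|G_i|\ge\lambda/2$ such that, for every $z\in\Omega$ and $s>0$,*
$$\sum_{i:\,\|z-z_i\|\ge r/2}\big|\{t\in G_i:|z(t)-z_i(t)|\le s\}\big|\le\frac{Cm}{\lambda}\Big(\frac sr\Big)^{1/p}\Big(1+\frac sr\Big)^d. \tag{4}$$

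*Proof.* Extend $a_i$ by zero, and let $G_i$ be the set of $t\in[-1,1]$ such that
$$\int_{t-\ell}^{t+\ell}a_i\ge\frac{\lambda\ell}8\qquad\text{for all }0<\ell\le1. \tag{5}$$
A compact subset of $[-1,1]\setminus G_i$ is covered by finitely many open intervals violating (5). We may choose them so that no point lies in more than two. They are contained in $[-2,2]$, so their half-lengths sum to at most $4$, and the integral of $a_i$ over the compact set is at most $\lambda/2$. Therefore $|G_i|\ge\int_{G_i}a_i\ge\lambda/2$.

Fix an index $i$ in the sum, and put $u=z-z_i$ and $s'=2(s+r)$. Let $I$ be a component of $\{t\in[-1,1]:|u(t)|\le s'\}$ containing a point $t_*\in G_i$ with $|u(t_*)|\le s$.

At an endpoint of $I$ other than $\pm1$ we have $|u|=s'$. Hence $\max_I|u|$ equals $s'$ or $\|u\|$, and in both cases it is at least $r/2$. The first inequality of (3) gives
$$|\{t\in I:|u(t)|\le s\}|\le C(s/r)^{1/p}|I|.$$
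The second gives $|u'|\le Cs'/|I|$ on $I$. So the endpoints other than $\pm1$ are at distance at least $c|I|$ from $t_*$, and (5) yields $\int_Ia_i\ge c\lambda|I|$.

Summing over $I$ and $i$, we bound the left-hand side of (4) by
$$\frac C\lambda\Big(\frac sr\Big)^{1/p}\int_{-1}^1\sum_ia_i(t)\,\mathbf 1_{\{|z(t)-z_i(t)|\le s'\}}\,dt.$$
A ball of radius $s'$ is covered by $C(1+s/r)^d$ balls of radius $r$, so (2) concludes the proof. ∎

For the rest of this subsection, $T$ is $(r,\lambda,m)$-visible and
$$(Fr)^{1/p}\ge C_0\,m\,\lambda^{-4p-2}, \tag{6}$$
where $C_0$ is a sufficiently large constant on which the other constants do not depend. We put
$$\chi=m\lambda^{-2}(Fr)^{-1/p}\le\lambda^{4p}/C_0,\qquad W(x)=(1+f|x|)^{-d-2}.$$

Divide $[-1,1]$ into $2K+1$ equal intervals $I_k$, so that $t_k\in I_k$. Write $\bar t=t_k$ for $t\in I_k$. Then $|\bar t-t|\le1/K$. By (3), if $u$ is an element of $\Omega$ or a difference of two elements,
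$$|u(t)-u(\bar t)|\le C_1/F,\qquad C_1=p^2\sqrt d. \tag{7}$$

**Lemma 6.** *There are measurable sets $H_i\subseteq[-1,1]$ with $|H_i|\ge\lambda/4$ for which the following hold, where $\langle g\rangle_i=|H_i|^{-1}\int_{H_i}g(\bar t)\,dt$.*

*(a) For all $x$ and $t$, we have $\sum_{i:\,t\in H_i}W(x-z_i(\bar t))\le C$.*

*(b) For all $z\in\Omega$, we have $\sum_{i:\,\|z-z_i\|\ge r/2}\langle W(z-z_i)\rangle_i\le C\chi$.*

*(c) For every $\mathbb C^d$-valued polynomial $u$ of degree at most $p$, the inequality $|u(\bar t)|\ge c\lambda^p\|u\|$ holds on at least half of $H_i$.*

*Proof.* Remove from $G_i$ the times $t$ for which some $j\ne i$ satisfies $t\in G_j$ and $|z_i(t)-z_j(t)|\le(C_1+1)/F$. Call the remaining set $H_i$. By (4) with $z=z_i$, the removed set has measure at most $C\lambda\chi\le\lambda/4$.

By (7), the points $z_i(\bar t)$ with $t\in H_i$ are $1/F$-separated. Since $F\le f$, this gives (a).

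For $u=z-z_i$, inequality (7) also gives
$$W(u(\bar t))\le C(1+F|u(t)|)^{-d-2}\le C\sum_{j\ge0}2^{-j(d+2)}\mathbf 1_{\{|u(t)|\le2^j/F\}}.$$
By (4), the sum in (b) is thus at most $C\chi\sum_j2^{-j(d+2)}2^{j/p}2^{jd}\le C\chi$.

For (c), let $u\neq0$. By (3), the set $\{|u|\le(\lambda/128)^p\|u\|\}$ has measure at most $\lambda/16$, and it has at most $2p+1$ components. Since $K\ge C_0/\lambda$ by (6), its $1/K$-neighbourhood has measure at most $\lambda/8$. For $t$ outside this neighbourhood, $|u(\bar t)|>(\lambda/128)^p\|u\|$. ∎

We now choose a kernel. With $n=\lfloor f/(d+1)\rfloor\ge2$, let
$$\phi(x)=\prod_{j=1}^d\Big(\frac{\sin\pi nx_j}{n\sin\pi x_j}\Big)^{2(d+1)}.$$
This is a trigonometric polynomial of degree at most $f$ in each variable. It satisfies $\phi(0)=1$, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=-\alpha f^2\,\mathrm{Id}$ with $c\le\alpha\le C$. The usual bounds on the Dirichlet kernel and its derivatives give, for $x\in[-\frac34,\frac34]^d$,
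$$0\le\phi(x)\le1-c\min\{1,f^2|x|^2\},\qquad|\nabla^j\phi(x)|\le Cf^jW(x)\quad(0\le j\le3). \tag{8}$$

Take $\eta_i\in\mathbb C$ with $|\eta_i|\le1$, and $\mathbb C^d$-valued polynomials $\xi_i$ of degree at most $p$ with $\|\xi_i\|\le1$. Define
$$q_i(z)=\big\langle\eta_i\,\phi(z-z_i)-f^{-1}\xi_i\cdot\nabla\phi(z-z_i)\big\rangle_i,\qquad q=\sum_iq_i.$$

The sets $V_i=\{z\in\Omega:\|z-z_i\|<r/2\}$ are pairwise disjoint, and $B_i\subseteq V_i$ by (6). Let $q^\circ$ equal $q_i$ on $V_i$ and vanish outside $\bigcup_iV_i$. Thus $q^\circ$ is the certificate we would obtain if the particles did not interact.

**Lemma 7.** *For every measure $h$ on $\Omega$,*
$$\Big|\int q^\circ dh\Big|\le C\lambda^{-1}\|\mathcal Gh\|_*+C\chi\,\mathcal E(h).$$

*Proof.* We can write $q(z)=\frac1{2K+1}\sum_kg_k(z(t_k))$, where
$$g_k(x)=(2K+1)\int_{I_k}\sum_{i:\,t\in H_i}\frac{\big(\eta_i\phi-f^{-1}\xi_i(t_k)\cdot\nabla\phi\big)(x-z_i(t_k))}{|H_i|}\,dt.$$
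Each $g_k$ is a trigonometric polynomial of degree at most $f$ in each variable. By (8) and Lemma 6(a), $|g_k|\le C/\lambda$ on $[0,1]^d$. The definition of $\|\cdot\|_*$ then gives $|\int q\,dh|\le C\lambda^{-1}\|\mathcal Gh\|_*$.

The difference $(q-q^\circ)(z)$ is the sum of $q_i(z)$ over the indices with $\|z-z_i\|\ge r/2$. By (8) and Lemma 6(b), it is bounded by $C\chi$ on $\Omega$. For the same reason, on each convex set $B_i$ its derivatives of order $j\le2$ are bounded by $C\chi f^j$.

Expand $q-q^\circ$ at $z_i$ on each $B_i$ and integrate against $h$. The constant terms contribute at most $C\chi M_0$, and the linear terms at most $C\chi M_1$. The remainders, together with the integral outside $\bigcup_iB_i$, contribute at most $C\chi M_2$. ∎

The function $q$ does not interpolate the signs exactly. As with the inexact certificates of [13], this is enough.

**Proposition 8.** *If $T$ is $(r,\lambda,m)$-visible and (6) holds, then $T$ is $C\lambda^{-4p-1}$-stable.*

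*Proof.* Let $h=\hat\omega-\omega$, so that $\|\mathcal Gh\|_*\le2\delta$. By Lemma 7, for every choice of $\eta$ and $\xi$,
$$\Big|\int q^\circ dh\Big|\le\Gamma:=C\lambda^{-1}\delta+C\chi\,\mathcal E(h).$$
We make three choices.

First take $\xi=0$, and $\eta_i$ unimodular with $\eta_iw_i=|w_i|$. Then $q^\circ(z_i)=\eta_i$. By (8) and Lemma 6(c),
$$|q^\circ(z)|\le1-c\lambda^{2p}\min\{1,f^2\operatorname{dist}(z,T)^2\}\qquad(z\in\Omega).$$
Since $|\hat\omega|=|h|$ outside $T$, we obtain
$$\|\omega\|_{TV}=\int q^\circ d\omega\le\Big|\int q^\circ d\hat\omega\Big|+\Gamma\le\|\hat\omega\|_{TV}-c\lambda^{2p}M_2+\Gamma.$$
By minimality $\|\hat\omega\|_{TV}\le\|\omega\|_{TV}$, and so $M_2\le C\lambda^{-2p}\Gamma$.

Next take $\xi=0$, and $\eta_i$ unimodular with $\eta_ih(B_i)=|h(B_i)|$. On $B_i$ we have $|q^\circ-\eta_i|\le Cf^2\|z-z_i\|^2$, and elsewhere $|q^\circ|\le1$. Hence $M_0\le\Gamma+CM_2$.

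Finally take $\eta=0$ and $\xi_i=\overline{\zeta_i}/\|\zeta_i\|$, with $\xi_i=0$ if $\zeta_i=0$. Then $|q^\circ|\le C$, and on $B_i$
$$q^\circ(z)=\alpha f\langle\xi_i\cdot(z-z_i)\rangle_i+O(f^2\|z-z_i\|^2).$$
When $\zeta_i\ne0$, the integral of the first term over $B_i$ against $h$ is $\alpha\langle|\zeta_i|^2\rangle_i/\|\zeta_i\|$. By Lemma 6(c) this is at least $c\lambda^{2p}\|\zeta_i\|$. Hence $M_1\le C\lambda^{-2p}(\Gamma+M_2)$.

Together, the three bounds give
$$\mathcal E(h)\le C\lambda^{-4p}\Gamma\le C\lambda^{-4p-1}\delta+(C/C_0)\,\mathcal E(h).$$
For $C_0$ large, the last term is absorbed in the left-hand side. ∎

### 3.2 Instability of crowded configurations

The lower bounds rest on cancellation between random signs, a device familiar from Fefferman's use of Kakeya sets [11].

**Lemma 9.** *Let $J\subseteq T$ have $n\ge1$ elements. Let $N_k$ be the number of cubes of the grid of side $1/f$ that contain a point $z(t_k)$ with $z\in J$. Then*
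$$\frac1{\kappa(T)}\le C\Big(\frac1{2K+1}\sum_k\frac{N_k}n\Big)^{1/2}. \tag{9}$$
*Moreover, for $i\ne j$,*
$$\frac1{\kappa(T)}\le Cf\|z_i-z_j\|. \tag{10}$$

*Proof.* Fix a Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]^d$, and let $\psi_f(x)=f^d\psi(fx)$. Convolving a measure with $\psi_f$ and periodizing does not change its measured Fourier coefficients. Therefore
$$\|\mathcal G\omega\|_*\le\frac1{2K+1}\sum_k\Big\|\sum_iw_i\,\psi_f(\cdot-z_i(t_k))\Big\|_{L^1(\mathbb R^d)}.$$
Weights $1$ and $-1$ on $z_i$ and $z_j$ give (10).

For (9), put independent random signs on $J$ and zero weights elsewhere. Suppose that a cube $Q$ with centre $x_Q$ contains $n_Q$ particles of $J$ at time $t_k$. By the Cauchy–Schwarz inequality, their contribution at $x$ has expected modulus at most
$$C\sqrt{n_Q}\,f^d(1+f|x-x_Q|)^{-d-1}.$$
The expected $L^1$ norm in frame $k$ is thus at most $C\sum_Q\sqrt{n_Q}\le C\sqrt{nN_k}$. We average over $k$ and choose signs that do no worse than the mean. ∎

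The weights in this proof are real. Adding a common large constant to $w$ and to $-w$ shows that the instability also affects positive weights.

### 3.3 Main result

**Definition 10** (Overlap number). The *tube* of radius $r$ around $z$ is
$$\Theta_r(z)=\{(x,t)\in\mathbb R^d\times[-1,1]:|x-z(t)|\le r\}.$$
The *overlap number* of $T$ at scale $r$ is
$$\mu_r(T)=\max_{\emptyset\ne J\subseteq T}\frac{\sum_{z\in J}|\Theta_r(z)|}{|\bigcup_{z\in J}\Theta_r(z)|}.$$

For a finite set $X\subset\mathbb R^d$ and $r\le r'$, selecting a maximal disjoint family of $r$-balls gives
$$|X+B(0,r')|\le(3r'/r)^d\,|X+B(0,r)|. \tag{11}$$
In particular, $\mu_r(T)\le3^d\mu_{r'}(T)$.

**Theorem 11.** *Let $T$ be a configuration of trajectories of degree at most $p$ in $\mathbb R^d$.*

*(a) Let $0<r\le1$. If $T$ is $r$-separated, $\mu_r(T)\le\mu$ and*
$$\min\{f_c,K\}\ge C\mu^{p(4p+2)}/r,$$
*then $T$ is $C\mu^{4p+1}$-stable. In particular, every complex measure supported on $T$ is recovered exactly from noiseless data.*

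*(b) Conversely, $T$ is $c/(\kappa(T)f_c)$-separated, and for every $r\ge1/\min\{f_c,K\}$,*
$$\mu_r(T)\le C(f_cr)^d\,\kappa(T)^2.$$

*Proof.* (a) We share the volume among the tubes, as in the equivalence between Carleson and sparse families [15]. The tubes cut their union into finitely many measurable atoms. Let each atom supply its volume to the tubes containing it, and let each tube demand $|\Theta_r(z_i)|/\mu$. The bound $\mu_r(T)\le\mu$ says that every set of tubes has access to a supply at least equal to its demand.

By the supply–demand theorem [12], all the demands can be met. Thus there are functions $e_i\ge0$, constant on atoms and supported in $\Theta_r(z_i)$, with
$$\sum_ie_i\le1,\qquad\iint e_i=|\Theta_r(z_i)|/\mu.$$

Set $a_i(t)=|B(0,r)|^{-1}\int e_i(x,t)\,dx$. Then $0\le a_i\le1$ and $\int a_i=2/\mu$. If $|x-z_i(t)|\le r$, then $e_i(\cdot,t)$ is supported in $B(x,2r)$. Hence (2) holds with $m=2^d$. So $T$ is $(r,1/\mu,2^d)$-visible, and Proposition 8 applies.

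(b) The separation is (10). Let $J$ attain the maximum in $\mu_r(T)$, and let $t\in I_k$. By (7), each cube counted by $N_k$ lies within distance $Cr$ of some $z(t)$ with $z\in J$. By (11),
$$N_k\le Cf^d\Big|\bigcup_{z\in J}B(z(t),r)\Big|.$$
Integrating in $t$, we find that the average of $N_k/\#J$ is at most $C(fr)^d/\mu_r(T)$. Now apply (9). ∎

Combining the two parts removes the geometry from the statement.

**Corollary 12.** *Suppose that $\kappa(T)\le\kappa_0$ for some cutoff $f_0$ and some $K_0\ge f_0$. Then $T$ is $C\kappa_0^{8p+2}$-stable whenever*
$$\min\{f_c,K\}\ge C\kappa_0^{8p^2+4p+1}f_0.$$

*Proof.* By Theorem 11(b), $T$ is $r$-separated with $r=c/(\kappa_0f_0)\le1/f_0$, and $\mu_{1/f_0}(T)\le C\kappa_0^2$. By (11), $\mu_r(T)\le C\kappa_0^2$ as well. Apply Theorem 11(a). ∎

### 3.4 Comments on the hypotheses of Theorem 11

No constant depends on the number of particles or on their weights. There is no hypothesis on individual frames or on ghost particles. We have not optimized the powers of $\mu$.

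Unlike the result of [1], the theorem needs many frames. For bounded $\mu$, a particle should move by a small fraction of $r$ between two frames, which is the regime of ultrafast imaging. Proposition 21(b) shows that a condition of this kind cannot be avoided.

Visibility is sometimes easy to check directly. Suppose that $T$ is $r$-separated and is the union of $L$ populations, in each of which the particles always stay more than $2r$ apart. One may think of $L$ superposed vessels. Taking $a_i=1$ shows that $T$ is $(r,1,L)$-visible. Thus $F\ge CL^p/r$ suffices, however the populations cross.

## 4 The resolution limit in the plane

In this section $d=2$ and $p=1$. The overlap number can then be replaced by a much simpler quantity. For $J\subseteq T$, let $D(J)$ and $A(J)$ be the largest diameter and the largest area of the convex hull of $\{z(t):z\in J\}$ over the three times $t\in\{-1,0,1\}$.

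**Definition 13** (Dynamic separation). We set
$$\rho(T)=\min_{J\subseteq T,\ \#J\ge2}\ \max\bigg\{\frac{D(J)}{\#J},\ \sqrt{\frac{A(J)}{\#J}}\bigg\}.$$

The frame in which a group spreads out may depend on the group. Taking pairs shows that $T$ is $2\rho$-separated and that $0<\rho<1$. Taking $J=T$ shows that $N\le\rho^{-2}$.

**Lemma 14.** *The positions of the particles of $J$ at any time $t\in[-1,1]$ have diameter at most $D(J)$ and a convex hull of area at most $8A(J)$. The same holds for their velocities. Consequently, $\rho(T)\ge c\sigma$ if the velocities of $T$, or its positions at some instant, are $\sigma$-separated.*

*Proof.* The difference of two trajectories is affine in $t$, which gives the bounds on the diameters.

The signed area of the triangle formed by three particles is a quadratic polynomial in $t$. Its leading coefficient is the signed area of the triangle of their velocities. A quadratic bounded by $A(J)$ at $-1,0,1$ is bounded by $2A(J)$ on $[-1,1]$, and so is its leading coefficient. The convex hull of a finite planar set has area at most four times that of the largest triangle with vertices in the set. This gives the bounds on the areas.

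Finally, take $n\ge2$ points that are $\sigma$-separated, with diameter $D$ and convex hull of area $A$. Packing discs of radius $\sigma/2$ and using Steiner's formula gives $n\pi\sigma^2/4\le A+\pi D\sigma/2+\pi\sigma^2/4$. Hence $D\ge cn\sigma$ or $A\ge cn\sigma^2$. ∎

For static particles, $\rho$ is therefore comparable to the minimum separation.

We shall use the following result, in which a $\theta$-tube is the $\theta$-neighbourhood of a unit segment. See also [14].

**Theorem 15** (Wang–Zahl [22, Theorem 1.2]). *For every $\varepsilon>0$ there is $L>1$ such that the following holds for all sufficiently small $\theta>0$. Let $\mathbb U$ be a set of $\theta$-tubes in the unit ball of $\mathbb R^3$, such that every rectangular prism of dimensions $a\times b\times2$ contains at most $100ab\theta^{-2}$ of them. If $Y(U)\subseteq U$ are measurable sets with $|Y(U)|\ge\gamma|U|$, then*
$$\Big|\bigcup_{U\in\mathbb U}Y(U)\Big|\ge\theta^\varepsilon\gamma^L\sum_{U\in\mathbb U}|U|.$$

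**Theorem 16.** *Let $T$ be a configuration of straight trajectories in the plane, and let $\rho=\rho(T)$.*

*(a) For every $\varepsilon>0$, if $\min\{f_c,K\}\ge C_\varepsilon\rho^{-1-\varepsilon}$, then $T$ is $C$-stable, with an absolute constant $C$.*

*(b) For all $f_c$ and $K$, we have $\kappa(T)\ge c(f_c\rho)^{-1/3}$.*

*Proof.* (a) Let $r=c_\varepsilon\rho\le\rho$, with $c_\varepsilon$ so small that Theorem 15 applies with $\theta=r/4$.

We first check the hypothesis of that theorem. The map $S(x,t)=\frac14(x-x_0,t)$ sends the graph of $z\in T$ to a segment of length between $\frac12$ and $1$, with midpoint in $B(0,\frac18)$. Extend this segment symmetrically to unit length, and let $U_z$ be the corresponding $\theta$-tube. It lies in the unit ball and contains $S(\Theta_r(z))$.

Suppose that an $a\times b\times2$ prism $P$ contains $U_z$ for all $z\in J$. If $\#J=1$, then $a,b\ge2\theta$ and the required bound holds. Let $\#J\ge2$. Each section of $S^{-1}P$ at a time $t\in[-1,1]$ is convex and contains the discs $B(z(t),r)$, $z\in J$. So one of the sections at $t\in\{-1,0,1\}$ has area at least
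$$\max\{A(J),\,rD(J)\}\ge\rho r\,\#J.$$
The set $S^{-1}P$ also contains a cone of height at least $1$ over this section, and it has volume $128ab$. Therefore
$$\#J\le\frac{384\,ab}{\rho r}\le24\,ab\,\theta^{-2}.$$

Theorem 15 thus applies to every $J\subseteq T$. For any measurable sets $E_z\subseteq[-1,1]$ with $|E_z|\ge1$, it gives
$$\Big|\bigcup_{z\in J}\{(x,t)\in\Theta_r(z):t\in E_z\}\Big|\ge c_\varepsilon r^{2+\varepsilon}\,\#J. \tag{12}$$

We now construct the functions $a_i$. Given $J\subseteq T$ and $z\in J$, let $E_z$ be the set of times at which more than $m_0$ particles of $J$ lie within distance $2r$ of $z(t)$. Let $J'=\{z\in J:|E_z|\ge1\}$.

Every point of the union in (12), formed with $J'$, lies in more than $m_0$ of the tubes $\Theta_{3r}(z)$, $z\in J$. This union therefore has volume at most $Cr^2\#J/m_0$. Choosing $m_0=C_\varepsilon r^{-\varepsilon}$, we deduce from (12) that $\#J'\le\#J/2$.

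For $z_i\in J\setminus J'$, let $a_i$ be the indicator function of $[-1,1]\setminus E_{z_i}$. Then $\int a_i\ge1$. These particles contribute at most $m_0$ to the sum in (2), because two points of a ball of radius $r$ are within $2r$ of each other.

Start with $J=T$ and repeat the construction on $J'$. After at most $1+\log_2N$ steps every $a_i$ is defined. Thus $T$ is $(r,1,m)$-visible with
$$m=m_0(1+\log_2N)\le C_\varepsilon\rho^{-2\varepsilon}.$$
Proposition 8 gives the claim with $2\varepsilon$ in place of $\varepsilon$.

(b) Since $\kappa\ge1$, we may assume that $f\rho\le1$. Let $J$ attain the minimum in Definition 13, and let $n=\#J$. By Lemma 14, at every time the convex hull of this group has diameter at most $n\rho$ and area at most $8n\rho^2$. Hence
$$N_k\le C(f^2n\rho^2+fn\rho+1).$$
By (9), $\kappa^{-1}\le C(f\rho+1/n)^{1/2}$. Applying (10) to two particles of $J$ gives $\kappa^{-1}\le Cfn\rho$. We use the first bound if $n\ge(f\rho)^{-2/3}$, and the second otherwise. ∎

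## 5 Separated velocities and the Kakeya conjecture

### 5.1 The equivalence

Let $p=1$ and $0<\sigma\le1$. Denote by $\mathcal V_\sigma$ the class of configurations with $|v_i-v_j|\ge\sigma$ for $i\ne j$. Such configurations are $\sigma$-separated. Nothing is assumed about their positions.

A *Kakeya set* is a compact set containing a unit segment in every direction. The next lemma is a standard discretization, which we prove in the form needed here.

**Lemma 17.** *Every Kakeya set in $\mathbb R^{d+1}$ has lower Minkowski dimension $d+1$ if and only if, for every $\varepsilon>0$,*
$$\mu_\sigma(T)\le C_\varepsilon\sigma^{-\varepsilon}\qquad\text{for all }\sigma\in(0,1]\text{ and }T\in\mathcal V_\sigma. \tag{13}$$

*Proof.* Assume (13), and let $E$ be a Kakeya set. Take $c\sigma^{-d}$ velocities $v$ in $B(0,\frac18)$ that are $\sigma$-separated, and for each of them a unit segment of $E$ with direction $(v,1)$. A proportion $c_E$ of these segments have their midpoints within $1/200$ of a common point. After a translation and a dilation by $8$, they contain the graphs of a configuration in $\mathcal V_\sigma$. By (13), the $\sigma$-neighbourhood of $E$ has volume at least $c_{E,\varepsilon}\sigma^\varepsilon$.

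Conversely, suppose that (13) fails. Since $\mu_\sigma(T)\le N\le C\sigma^{-d}$, there are $\eta\in(0,1)$, scales $\sigma_n\to0$ and $J_n\in\mathcal V_{\sigma_n}$ with
$$\Big|\bigcup_{z\in J_n}\Theta_{\sigma_n}(z)\Big|\le\sigma_n^{4\eta}\,\sigma_n^d\,\#J_n.$$

Adding the same function $t\mapsto tu$ to all the trajectories preserves this volume. Let $u$ be uniformly distributed in a large fixed ball. A given point of the closed unit ball is then within $\sigma_n/2$ of one of the shifted velocities with probability at least $c\sigma_n^d\#J_n$. Take $C\log(1/\sigma_n)/(\sigma_n^d\#J_n)$ independent shifts, and apply a union bound over a $\sigma_n/2$-net.

For large $n$, this produces finite and uniformly bounded sets $S_n$ of straight trajectories with two properties. Their velocities are $\sigma_n$-dense in the closed unit ball, and their $\sigma_n$-tubes have a union of volume at most $\sigma_n^{3\eta}$.

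Put $r_0=1$ and $r_n=r_{n-1}\sigma_n$. Passing inductively to a subsequence, we may assume that
$$\sigma_n\le\min\{\tfrac12,r_{n-1}\},\qquad\prod_{j<n}\#S_j\le\sigma_n^{-\eta}.$$
Let $E$ be the union of the graphs of all the sums $\sum_{n\ge1}r_{n-1}z^{(n)}$ with $z^{(n)}\in S_n$. It is compact. By successive approximation, every point of the closed unit ball is the velocity of such a sum.

The terms of index greater than $n$ add up to $O(r_n)$. Fixing the first $n-1$ terms and using (11), we see that the $r_n$-neighbourhood of $E$ has volume at most
$$C\sigma_n^{-\eta}\sigma_n^{3\eta}+Cr_n\le Cr_n^\eta.$$
A finite union of rotated copies of $E$ is therefore a Kakeya set of lower Minkowski dimension at most $d+1-\eta$. ∎

**Theorem 18.** *For each $d\ge1$, the following statements are equivalent.*

*(i) Every Kakeya set in $\mathbb R^{d+1}$ has lower Minkowski dimension $d+1$.*

*(ii) For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\sigma$, every $T\in\mathcal V_\sigma$ is $C_\varepsilon\sigma^{-\varepsilon}$-stable whenever $\min\{f_c,K\}\ge C_\varepsilon\sigma^{-1-\varepsilon}$.*

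*(iii) Statement (ii) holds with the conclusion weakened to $\kappa(T)\le C_\varepsilon\sigma^{-\varepsilon}$.*

*Proof.* Assume (i). By Lemma 17, we may apply Theorem 11(a) with $r=\sigma$ and $\mu=C_\varepsilon\sigma^{-\varepsilon/6}$. This gives (ii). Lemma 3 shows that (ii) implies (iii).

Assume (iii), with $C_\varepsilon\ge1$, and take $f_c=K=\lceil C_\varepsilon\sigma^{-1-\varepsilon}\rceil$. Theorem 11(b) with $r=\sigma$ gives $\mu_\sigma(T)\le C_\varepsilon'\sigma^{-(d+2)\varepsilon}$. This is (13), and (i) follows from Lemma 17. ∎

The Kakeya conjecture was proved in $\mathbb R^2$ by Davies [8] and in $\mathbb R^3$ by Wang and Zahl [22]. A recent preprint [20] proves that every Kakeya set in $\mathbb R^4$ has Hausdorff dimension $4$, which implies (i) for $d=3$. We use that preprint only in part (c) below.

**Corollary 19.** *Let $T\in\mathcal V_\sigma$ and $\varepsilon>0$.*

*(a) If $d=1$ and $\min\{f_c,K\}\ge C\sigma^{-1}\log(2/\sigma)$, then $T$ is $C$-stable.*

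*(b) If $d=2$ and $\min\{f_c,K\}\ge C_\varepsilon\sigma^{-1-\varepsilon}$, then $T$ is $C$-stable.*

*(c) If $d=3$ and $\min\{f_c,K\}\ge C_\varepsilon\sigma^{-1-\varepsilon}$, then $T$ is $C_\varepsilon\sigma^{-\varepsilon}$-stable.*

*Proof.* Part (b) follows from Lemma 14 and Theorem 16. Part (c) follows from Theorem 18 and [20].

For (a) we use Córdoba's computation [7]. Let $n_i(t)$ be the number of particles within distance $2\sigma$ of $z_i(t)$. Then
$$\int_{-1}^1n_i\le2+\sum_{j\ne i}\frac{4\sigma}{|v_i-v_j|}\le C\log(2/\sigma)=:m.$$
The functions $a_i=\mathbf 1_{\{n_i\le m\}}$ show that $T$ is $(\sigma,1,m)$-visible, and Proposition 8 applies. ∎

**Remark 20.** Part (b) covers configurations for which static recovery fails in every frame. Take $f_c$ and $K$ of order $\sigma^{-1-\varepsilon}$, with $\varepsilon<1$, and about $\sigma^{-2}$ nonzero velocities in $B(0,\frac18)$ that are $\sigma$-separated. Distribute the particles evenly among the frames, and let each pass through $x_0$ in its own frame. Then about $\sigma^{-1+\varepsilon}$ particles coincide in every frame, and their weights may cancel. The constant trajectory $x_0$ is a ghost particle. Both hypotheses of the exact recovery theorem of [1] fail, yet recovery is exact and stable.

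### 5.2 Comments on the hypotheses of Corollary 19

We now show that the cutoff, the number of frames and the straightness of the trajectories all matter.

**Proposition 21.** *Let $\sigma$ be sufficiently small.*

*(a) There is $T\in\mathcal V_\sigma$ such that, for all $K$ and all $f_c\ge1/\sigma$,*
$$\kappa(T)\ge c\Big(\frac{\log(1/\sigma)}{f_c\sigma}\Big)^{d/2}.$$

*(b) For every $K\le1/(8\sigma)$ there is $T\in\mathcal V_\sigma$ such that $\kappa(T)\ge c(K\sigma)^{-1/2}$ for all $f_c$.*

*(c) For $d=p=2$ there is a configuration whose velocities are $\sigma$-separated at every instant, and such that $\kappa(T)\ge c(f_c\sigma^2)^{-1/2}$ for all $f_c$ and $K$.*

*Proof.* (a) We use a classical Besicovitch construction, in a form close to [18]. Choose $n$ with $2^{-n-5}<\sigma\le2^{-n-4}$. On the line, consider the trajectories
$$t\mapsto\frac12+\frac1{16}\sum_{j=1}^nb_j2^{-j}\Big(t+1-\frac{4j}n\Big),\qquad b\in\{0,1\}^n.$$
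Their velocities are $\sigma$-separated.

Given $t$, let $i=\lceil n(t+1)/4\rceil\le n/2+1$. The terms with $j>i$ add up to at most $C2^{-i}/n$ in modulus. So the positions lie in $2^i$ intervals of length $C2^{-i}/n$. These meet at most $C(f/n+2^i)\le Cf/n$ grid cells.

Let $T$ be the $d$-fold product of this family. Then $\#T=2^{nd}$ and $N_k\le C(f/n)^d$, and (9) gives the claim.

(b) Let $n=\lfloor(K/(8\sigma))^{1/2}\rfloor\ge K$, and let $e$ be a coordinate vector. Set
$$z_j(t)=x_0+\frac{j(j+1+2Kt)}{16n^2}\,e,\qquad w_j=(-1)^j,\qquad -n\le j\le n-1.$$
The velocities are separated by $K/(8n^2)\ge\sigma$. At time $t_k$, the involution $j\mapsto-j-2k-1$ preserves the position and reverses the weight. This is the cancellation behind the zeros of Jacobi's theta function. All but $2|k|$ particles cancel, so $\|\mathcal G\omega\|_*\le2K$ and $\kappa\ge n/K$.

(c) We use the compression of curved tubes studied by Bourgain [4] and Wisewell [23]. Let
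$$z_{a,b}(t)=x_0+(a+bt)\,(t,1),\qquad a,b\in\sigma\mathbb Z\cap[0,\tfrac18].$$
The velocities $(a+2bt,\,b)$ are $\sigma$-separated at every time. There are at least $c\sigma^{-2}$ particles, and in each frame they lie on one segment. Hence $N_k\le Cf$, and (9) applies. ∎

Since $\kappa$ cannot decrease when $f_c$ is lowered, part (a) shows that uniformly bounded amplification requires $f_c\ge c\sigma^{-1}\log(1/\sigma)$. Thus the cutoff in Corollary 19(a) has the optimal order. The value $\varepsilon=0$ is not allowed in Corollary 19(b), nor in Theorem 16(a).

Part (b) shows that the exponent in the number of frames is optimal, even with unlimited spatial resolution. Part (c) shows that separation of velocities is a much weaker guarantee for accelerating particles. For these, the relevant criterion is the one given by Theorem 11.

## 6 Conclusion

We have shown that the stability of dynamic spike super-resolution at high frame rates is governed by the overlap of the space-time tubes around the trajectories. The criterion does not refer to static reconstruction, and it applies to curved as well as straight motion. In the plane it determines the resolution limit of every configuration of straight trajectories, up to an arbitrarily small power. For particles distinguished only by their velocities, the optimal stability statement is equivalent to the Kakeya conjecture.

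Our converse results concern stability against noise of small total mass. They do not exclude exact recovery of heavily overlapping configurations from noiseless data, nor stability against random noise. It would be interesting to find the geometric quantities that govern those regimes, and to obtain the sharp powers of the overlap number in Theorem 11.
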